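\documentclass[11pt,a4paper,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{clproof}{\begin{proof}[Proof of the claim]}{\end{proof}}

\newcommand{\mB}{\mathcal{B}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unc}{\operatorname{unc}}

\title{The Density of Non-Linear Block Codes over Large Alphabets:\\ An Asymptotic Formula below the Singleton Bound}
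\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the proportion of block codes of minimum Hamming distance at least $d$ among all $q$-ary codes of length $n$ and cardinality $S$, for fixed $2\le d\le n$ and large $q$. Gruica and Ravagnani showed that it passes from $1$ to $0$ near the square root of the Singleton bound $q^{n-d+1}$. We determine it up to a factor $1+o(1)$ for all $S\le(1-q^{-\eta})q^{n-d+1}$, where $\eta=\eta(n,d)>0$. In this range its logarithm has an asymptotic expansion to all orders in $1/q$. The coefficients are elementary functions of $S/q^{n-d+1}$ produced by a finite procedure, and we give the first two in closed form. As an application, we count partial Latin hypercubes of any fixed dimension in the same range.
\end{abstract}

\section{Introduction}

A basic question about error-correcting codes is how likely a random one is to have good distance properties. Fix $2\le d\le n$, put $t=n-d+1$, and let $\delta_q(n,S,d)$ be the probability that a uniformly random set of $S$ words of length $n$, over an alphabet of size $q$, has minimum distance at least $d$. By the Singleton bound it vanishes for $S>q^t$. Gruica and Ravagnani~\cite[Theorem~4.5]{GR} proved that
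\begin{equation}\label{eq:GR}
\lim_{q\to+\infty}\delta_q(n,S_q,d)=\begin{cases}1&\text{if } S_q/q^{t/2}\to0,\\ 0&\text{if } S_q/q^{t/2}\to+\infty,\end{cases}
\end{equation}
and this threshold was extended to translation-invariant metrics in~\cite{GHRW}.

Finer estimates come from the literature on designs, since the codes being counted are partite versions of partial Steiner systems of strength $t$. Switchings give asymptotic formulas for sparse systems. On $q$ points they reach $o(q^{3/2})$ blocks for $t=2$~\cite{MT} and $o(q^{(t+1)/2})$ blocks for $t\ge3$~\cite{Tian1}; see~\cite{Tian2} for the multipartite case with $t=2$. The canonical cluster expansion~\cite{PT,DJP} yields a convergent series when $S/q^t$ is below a small constant. At higher densities, entropy and random greedy arguments give the leading term of the logarithm of the count; see e.g.~\cite{Luria,GJKKL}. Recently Lee~\cite{Lee} found the first correction to the logarithm of the total number of matchings in a class of regular hypergraphs, a count dominated by nearly perfect matchings. In these dense estimates the error in the logarithm still grows like a power of $q$.

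In this paper we determine the density itself, for every strength $t$ and up to a fraction $1-o(1)$ of the Singleton bound. We show in Theorem~\ref{thm:main} that there are $\eta>0$ and functions $g_0,g_1,\dots$, depending only on $n$ and $d$, such that
\begin{equation}\label{eq:intro}
\delta_q(n,S,d)=\big(1+O(q^{-1/2})\big)\exp\Bigg(\sum_{j=0}^{t}g_j(S/q^t)\,q^{t-j}\Bigg)
\quad\text{for } 2\le S\le(1-q^{-\eta})q^t .
\end{equation}
The expansion in the exponent continues to all orders. Each $g_j$ is a rational function plus finitely many logarithmic terms, and is computable. The leading one,
\[
g_0(x)=-\binom{n}{d-1}\big(x+(1-x)\log(1-x)\big),
\]
is the term accessible to the entropy and greedy methods just mentioned. Our contribution is the rest of the expansion. A closed formula for $g_1$ is given in Theorem~\ref{thm:g1}.

\begin{remark}
One might hope to obtain~\eqref{eq:intro} by expanding in powers of $x=S/q^t$, as at low density. However, for $3\le d<n$ the function $g_1$ is singular at $-1/(d-1)$, so its Taylor series diverges for $x>1/(d-1)$. Our proof does not use a convergent series.
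\end{remark}

The proof has two parts. We first show that the $t$-tuples left uncovered by a random code of minimum distance at least $d$ are evenly distributed, even after all but one of their entries are fixed. For this we resample the codewords through a partial word, by induction on its length. We then write down exact linear relations between the centered moments of the uncovered set. These relations do not close up, but they are triangular, and the first part lets us truncate them at any order. The scheme of upgrading an a priori bound by exact relations is modelled on the loop equations of random matrix theory~\cite{BG}; see~\cite{LW} for a related strategy in graph enumeration. Other borrowed ideas are credited where they are used.

\section{Preliminaries}

In the sequel $2\le d\le n$ are fixed, $q$ is a sufficiently large integer (not necessarily a prime power), and the alphabet is $[q]=\{1,\dots,q\}$. Logarithms are natural. We put
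\[
t=n-d+1,\qquad L_i=\binom{n-i}{t-i}\quad(0\le i\le t),\qquad L=L_0=\binom{n}{d-1}.
\]

\begin{definition}
A \emph{symbol} is a pair $(i,a)\in[n]\times[q]$, and $i$ is its \emph{coordinate}. A \emph{face} is a set of symbols with distinct coordinates. The faces with coordinate set $J$ are identified with the elements of $[q]^J$. A \emph{word} is a face of size $n$ and a \emph{cell} is a face of size $t$. We write $\partial w$ for the set of the $L$ cells contained in a word $w$. A \emph{packing} is a set of words no two of which contain a common cell.
\end{definition}

Two words have distance less than $d$ exactly when they share a cell. Hence, if $N_S$ is the number of packings of cardinality $S$, then
\[
\delta_q(n,S,d)=N_S\Big/\binom{q^n}{S}.
\]
We use this formula for $S\in\{0,1\}$ as well. Note that in a packing at most $q^j$ words contain a given face of size $t-j$, for $0\le j\le t$.

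\begin{notation}
Given $0\le S<q^t$ with $N_S>0$, we let $x=S/q^t$ and $p=1-x$. Probabilities refer to a uniformly random packing $\mC$ of cardinality $S$. For a cell $u$, let $X_u=1$ if $u$ lies in no word of $\mC$, and $X_u=0$ otherwise. By symmetry $\E X_u=p$, and
\[
m_S=\E\prod_{u\in\partial w}X_u
\]
does not depend on the word $w$. Implied constants never depend on $q$ or $S$.
\end{notation}

Counting the packings of cardinality $S+1$ with a marked word gives
\begin{equation}\label{eq:ratio}
(S+1)N_{S+1}=q^n\,m_S\,N_S .
\end{equation}
Our task is therefore to estimate $m_S$ very accurately. To measure equidistribution we use a standard notion from hypergraph quasirandomness; see e.g.~\cite{Gowers} for background.

\begin{definition}
Let $|J|=j\ge1$. A \emph{cylinder intersection} is a set $B=\bigcap_{i\in J}B_i\subseteq[q]^J$, where membership in $B_i$ does not depend on coordinate $i$. There are at most $2^{jq^{j-1}}$ of them. The \emph{cut norm} of $\phi:[q]^J\to\mathbb R$ is
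\[
\|\phi\|=q^{-j}\max_B\Big|\sum_{b\in B}\phi(b)\Big|,
\]
where $B$ ranges over the cylinder intersections.
\end{definition}

\begin{lemma}\label{lem:counting}
Let $J_1,\dots,J_k$ be distinct non-empty subsets of a finite set of independent variables, each uniform on $[q]$. Suppose that $\phi_i:[q]^{J_i}\to\{0,1\}$ and $\alpha_i\in[0,1]$ satisfy $\|\phi_i-\alpha_i\|\le\eps$. Then $|\E\prod_i\phi_i-\prod_i\alpha_i|\le k\eps$.
\end{lemma}

\begin{proof}
Assume that $J_1$ has maximum size. Once the variables outside $J_1$ are fixed, $\prod_{i\ge2}\phi_i$ is the indicator of a cylinder intersection. Replacing $\phi_1$ by $\alpha_1$ thus changes the expectation by at most $\eps$, and we conclude by induction.
\end{proof}

\section{Hypergraph Tools}\label{sec:tools}

In this section $r\ge2$ is fixed and $G$ is an $r$-partite $r$-uniform hypergraph whose parts have size $M$. Implied constants depend only on $r$. We write $Z_s(G)$ for the number of matchings with $s$ edges, and $\unc(\mM)$ for the set of vertices not covered by a matching $\mM$. We prove that few matchings are unevenly distributed by comparing an upper and a lower count, in the spirit of Kwan~\cite{Kwan}. The upper count is a weighted form of the random ordering argument of~\cite{Rad,Luria}.

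\begin{lemma}\label{lem:upper}
Suppose that any two vertices lie in at most $\Delta$ edges. For all $\lambda>0$, all positive vertex weights $y_v$ and all $0<\theta<1$,
\[
\sum_{\mM}\lambda^{|\mM|}\prod_{v\in\unc(\mM)}y_v\le
\exp\Big(\lambda|E(G)|+\sum_vy_v-(1-\theta)rM+\lambda r^2M\Delta\theta^{-r}\Big).
\]
\end{lemma}

\begin{proof}
A \emph{block} $b$ is an edge, of weight $y_b=\lambda$, or a singleton $\{v\}$, of weight $y_b=y_v$. Let time $\tau$ decrease from $1$ to $0$. A block is \emph{available} while it is disjoint from all blocks selected so far, and each available block $b$ is selected at rate $R_b(\tau)=y_b\max(\tau,\theta)^{-|b|}$.

A matching $\mM$ and its uncovered vertices form a partition $\mP$ of the vertex set into blocks. The probability that the selected blocks are exactly those of $\mP$ is
\begin{equation}\label{eq:path}
\E\Bigg[\prod_{b\in\mP}R_b(\tau_b)\,\exp\Big(-\sum_b\int_0^1I_b(\tau)R_b(\tau)\,\mathrm d\tau\Big)\Bigg].
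\end{equation}
Here the $\tau_b$, for $b\in\mP$, are independent and uniform on $[0,1]$, and $I_b(\tau)$ indicates that $\tau_{b'}<\tau$ for all $b'\in\mP$ meeting $b$. We have $\E I_b(\tau)=\tau^{|b|}$, unless $b$ is one of the at most $r^2M\Delta$ edges that share two vertices with an edge of $\mM$. Moreover $\E[-\log\max(\tau_b,\theta)]=1-\theta$. By Jensen's inequality, \eqref{eq:path} is at least
\[
\Big(\prod_{b\in\mP}y_b\Big)\exp\Big((1-\theta)rM-\sum_by_b-\lambda r^2M\Delta\theta^{-r}\Big).
\]
The lemma follows because these probabilities sum to at most $1$.
\end{proof}

\begin{definition}
We call $G$ \emph{$(D,\rho,\eps)$-regular} if, with $\xi=\eps^{8r}$, we have $M\ge1/\xi$, all degrees are at most $D$, any two vertices lie in at most $\xi D$ edges, and $\sum_v|\deg v-\rho D|\le\xi MD$.
\end{definition}

\begin{notation}\label{not:tools}
For the rest of the section, $\eps>0$ is sufficiently small in terms of $r$, and $G$ is $(D,\rho,\eps)$-regular with $D>0$ and $0<\rho\le1$. We take $0<x<1$ and $p=1-x$ with $\rho p^r\ge\eps$, and put
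\[
s=\lfloor xM\rfloor,\qquad \Lambda=\frac{x}{\rho Dp^r},\qquad \Psi=-(r-1)x-r\log p .
\]
\end{notation}

The lower count uses a random greedy process that wastes vertices to equalize their survival probabilities. This device is familiar from~\cite{AKS}; compare also the regular completions of~\cite{Lee}.

\begin{lemma}\label{lem:lower}
We have $\Lambda^sZ_s(G)\ge\exp\big(M\Psi-O(M\eps^3\log(1/\eps))\big)$.
\end{lemma}

\begin{proof}
The process has $s'=s+\lceil\eps^3M\rceil$ steps, numbered from $0$, and each step kills one vertex of every part. Before step $i$, let $G_i$ be the hypergraph induced on the living vertices and let $\deg_i$ be its degree function. Put $p_i=1-i/M\ge p/2$ and $D_i=\rho Dp_i^{r-1}$, so that
\[
(M-i)D_i=\rho DMp_i^r\ge2^{-r}\eps DM.
\]
For the edges $e$ and the vertices $v$ of $G_i$ define
\[
\pi_e=\frac{1-\eps^4}{(M-i)D_i}\min\Big(1,\min_{v\in e}\frac{D_i}{\deg_iv}\Big),\qquad
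a_v=\frac1{M-i}-\sum_{e\ni v}\pi_e,\qquad a=1-\sum_e\pi_e .
\]
Then $a_v\ge\eps^4/(M-i)$, and the $a_v$ sum to $a\ge\eps^4$ over each part. With probability $\pi_e$ we select $e$ and kill its vertices. With the remaining probability $a$ the step is \emph{idle}: independently in each part we kill one vertex, choosing $v$ with probability $a_v/a$.

A living vertex dies at step $i$ with probability exactly $1/(M-i)$. Two given vertices both die at that step with probability at most
\[
\frac{\xi D}{(M-i)D_i}+\frac{1}{\eps^4(M-i)^2}=O(\eps^{10}/M).
\]
A set $A$ of at most $2r$ living vertices therefore survives the step with probability $(p_{i+1}/p_i)^{|A|}+O(\eps^{10}/M)$. By induction, any set $A$ of at most $2r$ vertices lies in $G_i$ with probability $p_i^{|A|}+O(\eps^{10})$. At most $r\xi D^2$ ordered pairs of edges through a vertex $v$ share another vertex, so expanding the square gives
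\[
\E\big[\mathbf 1_{v\in G_i}(\deg_iv-p_i^{r-1}\deg v)^2\big]=O(\eps^{10}D^2).
\]
Hence $\Phi_i=\sum_{v\in G_i}|\deg_iv-D_i|$ has expectation $O(\eps^5MD)$. The minima in the definition of the $\pi_e$ sum to at least $|E(G_i)|-\Phi_i\ge(M-i)D_i-2\Phi_i$. Thus $a\le\eps^4+2\Phi_i/((M-i)D_i)$, and each step is idle with probability $O(\eps^4)$.

By Markov's inequality, with probability at least $1/2$ the process selects at least $s$ edges. A union bound over the first $s$ selected edges and the steps at which they are selected yields
\[
\frac12\le s!\,Z_s(G)\binom{s'}{s}(\rho DM)^{-s}\prod_{i<s'}p_i^{-r},
\]
that is,
\[
\Lambda^sZ_s(G)\ge\frac12\binom{s'}{s}^{-1}\cdot\frac{(xM)^s}{s!}\cdot p^{-rs}\cdot\prod_{i<s'}p_i^r .
\]
Up to $O(M\eps^3\log(1/\eps))$, the logarithms of the four factors are $0$, $xM$, $-rxM\log p$ and $-rM(x+p\log p)$. Their sum is $M\Psi$.
\end{proof}

\begin{proposition}\label{prop:balanced}
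Let $B$ be a subset of one part of $G$. Call $\mM$ \emph{unbalanced on $B$} if $\big||B\cap\unc(\mM)|-p|B|\big|>\eps M$. Then
\[
\sum_{\mM\text{ unbalanced on }B}\Lambda^{|\mM|}\le e^{-\eps^2M/5}\,\Lambda^sZ_s(G).
\]
\end{proposition}

\begin{proof}
Let $h=\pm\eps/2$. Apply Lemma~\ref{lem:upper} with $\lambda=x/(\rho D)$ and $\theta=\eps^3$, taking $y_v=pe^h$ on $B$ and $y_v=p$ elsewhere. We have $\lambda^{|\mM|}p^{|\unc(\mM)|}=p^{rM}\Lambda^{|\mM|}$, $\lambda|E(G)|=xM+O(\eps^3M)$ and $e^h-1-h\le h^2$. Therefore
\[
\sum_\mM\Lambda^{|\mM|}e^{h(|B\cap\unc(\mM)|-p|B|)}\le\exp\big(M(\Psi+h^2+O(\eps^3))\big).
\]
So the sum in the statement is at most $2\exp(M(\Psi-\eps^2/4+O(\eps^3)))$, and Lemma~\ref{lem:lower} finishes the proof.
\end{proof}

\section{The Typical Code of Given Minimum Distance}

We now show that the uncovered cells of $\mC$ behave like a random set of density $p$ at every scale.

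\begin{notation}
For $1\le j\le t+1$ let $\eps_j=q^{-(17L)^{j-t-1}}$. Thus $\eps_{j+1}=\eps_j^{17L}$ and $\eps_{t+1}=1/q$. We call $0\le S<q^t$ \emph{admissible} if $p^L\ge2\eps_1$. An event holds \emph{with overwhelming probability} if it fails with probability $O(q^{-K})$ for every fixed $K$. If $J$ is a set of $j$ coordinates and $f$ is a face of size $t-j$ avoiding them, we define $X_{f,J}:[q]^J\to\{0,1\}$ by $X_{f,J}(b)=X_{f\cup b}$.
\end{notation}

The case $j=1$ of the next result is the partite form of typicality in the sense of Keevash~\cite{Keevash}.

\begin{theorem}\label{thm:typical}
Fix $k\ge1$ and $1\le j\le t$, and let $S$ be admissible. Then $N_S>0$, and with overwhelming probability
\[
\Big\|\prod_{i=1}^kX_{f_i,J}-p^k\Big\|=O(\eps_j)
\]
for all sets $J$ of $j$ coordinates and all distinct faces $f_1,\dots,f_k$ of size $t-j$ avoiding $J$. Moreover,
\begin{equation}\label{eq:rough}
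m_S=p^L+O(\eps_t).
\end{equation}
\end{theorem}

\begin{proof}
The case $S=0$ is trivial, so let $S\ge1$. We use downward induction on $j$, for all $k$ at once. For $j=t$ the argument will only need $p^L\ge\eps_1$. By Lemma~\ref{lem:counting}, that case implies~\eqref{eq:rough} under the same weaker assumption.

Fix $J$ and $f_1,\dots,f_k$, and write $f=f_1$. Let $\mC_f$ be the set of words of $\mC$ containing $f$, and let $\mC'=\mC\setminus\mC_f$. Define $X'$ from $\mC'$ as $X$ is defined from $\mC$. Let $G(\mC')$ be the hypergraph whose vertices are the cells containing $f$, with an edge $\{u\in\partial w: f\subseteq u\}$ for each word $w\supseteq f$ that shares no cell with a word of $\mC'$. If two words containing $f$ share a cell, then they share one that contains $f$. Hence the matchings of $G(\mC')$ are exactly the sets of words through $f$ whose union with $\mC'$ is a packing. We use Section~\ref{sec:tools} with
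\[
r=L_{t-j},\quad M=q^j,\quad D=q^{n-t},\quad \rho=p^{L-r},\quad \eps=\eps_j .
\]
Then $2\le r\le L$, $\rho p^r=p^L\ge\eps$ and $\Lambda=S/(q^np^L)$.

\begin{claim}\label{cl:regular}
With overwhelming probability, $G(\mC')$ is $(D,\rho,\eps)$-regular.
\end{claim}

\begin{clproof}
We have $M\ge q$, degrees are at most $D$, and two vertices lie in at most $D/q$ edges. If $j=t$, then $\mC'=\emptyset$, $\rho=1$ and every degree equals $D$. In particular, Lemma~\ref{lem:lower} applied to $G(\emptyset)$ shows that $N_S>0$.

Let $j<t$. A cell of a word $w\supseteq f$ that does not contain $f$ has the form $f'\cup b$, where $f'\subsetneq f$ and $b\in[q]^{I}$ for a set $I$ of $t-|f'|>j$ coordinates not used by $f$. For each such $I$ let
\[
\phi_I=\prod_{f'\subseteq f,\ |f'|=t-|I|}X'_{f',I},
\]
and let $k_I\le2^t$ be the number of factors. Then $\sum_Ik_I=L-r$. The functions $X'_{f',I}$ and $X_{f',I}$ differ in at most $|\mC_f|\le q^{|I|-1}$ points. By induction, with overwhelming probability $\|\phi_I-p^{k_I}\|=O(\eps_{j+1})$ for all $I$. Assume that this holds.

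Consider a part $\{f\cup b:b\in[q]^{J'}\}$ of $G(\mC')$. The quantity $\deg(f\cup b)/D$ is the average of $\prod_I\phi_I$ over the free coordinates outside $J'$. By Lemma~\ref{lem:counting}, its mean over $b$ is $\rho+O(\eps_{j+1})$. To compute its mean square, take two independent copies of the free coordinates outside $J'$. No $I$ is contained in $J'$, so the resulting sets of variables are all distinct, and the lemma gives $\rho^2+O(\eps_{j+1})$. By the Cauchy--Schwarz inequality,
\[
\sum_v|\deg v-\rho D|=O(\eps_{j+1}^{1/2}MD)=o(\eps^{8r}MD).\qedhere
\]
\end{clproof}

A \emph{test set} for $\mC'$ is a set of the form
\[
\{f\cup b : b\in B,\ X'_{f_i,J}(b)=1\text{ for }2\le i\le k\},
\]
where $B\subseteq[q]^J$ is a cylinder intersection. Let $\mB$ be the family of packings $\mC$ of cardinality $S$ for which $G(\mC')$ is $(D,\rho,\eps)$-regular and $\mC_f$ is unbalanced on some test set.

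\begin{claim}\label{cl:bad}
We have $|\mB|\le e^{-\eps^2M/6}N_S\le e^{-\sqrt q}N_S$.
\end{claim}

\begin{clproof}
The test sets depend only on $\mC'$, so Proposition~\ref{prop:balanced} gives
\begin{equation}\label{eq:bad}
\Lambda^S|\mB|\le2^{jM/q}e^{-\eps^2M/5}\sum_{\mC'}\Lambda^{|\mC'|+s}Z_s(G(\mC')),
\end{equation}
where $s=\lfloor xM\rfloor$ and $\mC'$ ranges over the packings arising from members of $\mB$. If $j=t$, the sum is at most $\Lambda^SN_S$ and we are done.

If $j<t$, then $M\le q^{t-1}$. The pairs consisting of $\mC'$ and a matching of size $s$ give distinct packings, whose cardinalities $T$ satisfy $|T-S|\le M$. The sum in~\eqref{eq:bad} is therefore at most $\sum_{|T-S|\le M}\Lambda^TN_T$. For $T\ge0$ in this range we have $(1-T/q^t)^L=p^L+O(1/q)\ge\eps_1$. So~\eqref{eq:rough} applies to $T$ and gives $m_T=p^L(1+O(\eps^3))$. By~\eqref{eq:ratio},
\[
\frac{\Lambda^{T+1}N_{T+1}}{\Lambda^TN_T}=\frac{S}{T+1}\big(1+O(\eps^3)\big).
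\]
The factor $S/(T+1)$ is at least $1$ for $T<S$ and at most $1$ for $T\ge S$. Hence $\Lambda^TN_T\le e^{O(\eps^3M)}\Lambda^SN_S$ for each of the at most $2M+1$ values of $T$, and the claim follows from~\eqref{eq:bad}.
\end{clproof}

By the two claims, $\|(X_{f,J}-p)\prod_{i\ge2}X'_{f_i,J}\|\le\eps$ with overwhelming probability. For $i\ge2$, each point at which $X'_{f_i,J}$ and $X_{f_i,J}$ differ comes from a word of $\mC$ containing $f\cup f_i$. As $|f\cup f_i|>t-j$, there are at most $q^{j-1}$ such points. Thus
\[
\Big\|(X_{f_1,J}-p)\prod_{i\ge2}X_{f_i,J}\Big\|=O(\eps_j).
\]
There are only polynomially many choices of $J$ and of at most $k$ faces. A union bound and a telescoping sum complete the induction.
\end{proof}

\begin{notation}
For a set $U$ of cells let
\[
Y_u=\frac{X_u}{p}-1,\qquad Y_U=\prod_{u\in U}Y_u,\qquad \mu(U)=\E\,Y_U .
\]
The \emph{symbols of $U$} are those of its cells. We have $\mu(\emptyset)=1$ and $|\mu(U)|\le p^{-|U|}$, and $\mu$ vanishes on singletons. Moreover, $\mu$ is invariant under permutations of the coordinates and of the alphabet in each coordinate. From now on $U$ is fixed as $q$ grows, and implied constants may depend on it.
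\end{notation}

\begin{corollary}\label{cor:decay}
For every $K$ there is $u(K)$ such that $\mu(U)=O(p^{-|U|}q^{-K})$ whenever $|U|\ge u(K)$ and $S$ is admissible.
\end{corollary}

\begin{proof}
Let $i$ be a coordinate in which $U$ has the most symbols, say $k$ of them. Then $|U|\le Lk^t$, so it suffices to prove that $p^{|U|}\mu(U)=O(\eps_1^k)$.

For $1\le l\le k$, take the cells of $U$ that contain the $l$-th of these symbols and delete that symbol. This gives a non-empty set $F_l$ of faces. Put $\phi_l(b)=\prod_{f\in F_l}(X_{f,\{i\}}(b)-p)$, and let $\phi_0$ be the product of $X_u-p$ over the cells $u\in U$ avoiding coordinate $i$. By symmetry,
\begin{equation}\label{eq:inj}
p^{|U|}\mu(U)=\E\Bigg[\frac{\phi_0}{q(q-1)\cdots(q-k+1)}\sum_{b_1,\dots,b_k\text{ distinct}}\ \prod_{l=1}^k\phi_l(b_l)\Bigg].
\end{equation}
Expanding $\phi_l$ and using Theorem~\ref{thm:typical} with $j=1$, we see that with overwhelming probability $\sum_b\phi_l(b)=O(\eps_1q)$ for all $1\le l\le k$. By inclusion--exclusion, the sum in~\eqref{eq:inj} is a fixed linear combination of the products $\prod_{P\in\mP}\sum_b\prod_{l\in P}\phi_l(b)$, where $\mP$ is a partition of $[k]$. A class with $|P|=1$ contributes $O(\eps_1q)$. A larger class contributes at most $q\le(\eps_1q)^{|P|}$ in absolute value. So the random variable in~\eqref{eq:inj} is $O(\eps_1^k)$ with overwhelming probability. It is always bounded by $1$, and the result follows.
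\end{proof}

\section{The Asymptotic Density of Block Codes}

We turn to the exact relations between the moments $\mu(U)$.

\begin{notation}
Write $U+v$ for $U\cup\{v\}$. For a word $w$ put
\[
\nu(U,w)=(-1)^{|U\cap\partial w|}\sum_{W\subseteq\partial w}\mu\big((U\setminus\partial w)\cup W\big).
\]
Let $\nu(U)$ be the average of $\nu(U,w)$ over all words, and $\nu_v(U)$ its average over the words containing the cell $v$. Note that $m_S=p^L\nu(\emptyset)$. We will work with the ring of rational functions
\[
\mR=\Q\Big[x,\ \frac1{1-x},\ \frac1{1+(L_1-1)x},\ \dots,\ \frac1{1+(L_{t-1}-1)x}\Big].
\]
\end{notation}

\begin{lemma}\label{lem:exchange}
For admissible $S$ and every cell $v\notin U$,
\[
x\,\nu(U)-p\,\nu(U+v)=(x+q^{-t})\,\nu_v(U).
\]
\end{lemma}

\begin{proof}
We evaluate $Y_u=X_u/p-1$ on the packings $\mC^+$ of cardinality $S+1$, keeping the same $p$. A word $w$ can be added to $\mC$ exactly when $p^L\prod_{u\in\partial w}(1+Y_u)$ equals $1$ rather than $0$. Adding it sets $Y_u=-1$ on $\partial w$ and changes nothing else. Hence $\sum_{\mC^+\ni w}Y_U=N_Sp^L\nu(U,w)$. Summing over all $w$, and over all $w\supseteq v$, gives
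\[
(S+1)\sum_{\mC^+}Y_U=N_Sp^Lq^n\,\nu(U),\qquad
\sum_{\mC^+}(1-X_v)Y_U=N_Sp^Lq^{n-t}\,\nu_v(U).
\]
Substitute $1-X_v=x-pY_v$ in the second identity and apply the first to $U$ and to $U+v$.
\end{proof}

\begin{proposition}\label{prop:moments}
For every $U$ there are computable $\mu_0(U),\mu_1(U),\ldots\in\mR$ with the following property. For every $K$ there is $c=c(n,d,U,K)$ such that, for admissible $S$,
\[
\mu(U)=\sum_{k<K}\mu_k(U)\,q^{-k}+O(p^{-c}q^{-K}).
\]
Moreover, $\mu_k(U)=0$ if $|U|>(L+2)k$.
\end{proposition}

\begin{proof}
A \emph{term} is an expression $q^{-k}\mu(W)$ with $k\ge0$, and its \emph{rank} is $|W|+(L+2)k$. By a \emph{combination} we mean a finite $\mR$-linear combination of terms that does not depend on $q$ or $S$. Identities between combinations are meant for all large $q$ and all admissible $S$.

\begin{claim}\label{cl:reduce}
For $v\notin U$, the moment $\mu(U+v)$ equals a combination of terms of rank at least $|U|+2$.
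\end{claim}

\begin{clproof}
Fix $U$, and write $\equiv$ for equality up to such combinations. Choose a word $w_0$ containing no symbol of $U+v$, and a word $w_v\supseteq v$ containing no symbol of $U+v$ outside $v$. Neither word contains a cell of $U$.

In each of the three averages in Lemma~\ref{lem:exchange}, group the words by the set of symbols that they share with $U+v$. By symmetry the summand is constant on each class. The relative size of a class is a polynomial in $1/q$. Its constant term is $1$ for the class of $w_0$ (of $w_v$, in the case of $\nu_v$) and $0$ for the others. Every moment that occurs has at least $|U|-L$ cells, so every term carrying a factor $1/q$ has rank at least $|U|+2$. Therefore $\nu(U+v)\equiv\mu(U+v)$, $q^{-t}\nu_v(U)\equiv0$, and
\[
\nu(U)\equiv\mu(U)+\sum_{u\in\partial w_0}\mu(U+u),\qquad
\nu_v(U)\equiv\mu(U)+\sum_{u\in\partial w_v}\mu(U+u).
\]
In Lemma~\ref{lem:exchange} the two copies of $x\mu(U)$ cancel, leaving
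\begin{equation}\label{eq:linear}
p\,\mu(U+v)+x\sum_{u\in\partial w_v}\mu(U+u)-x\sum_{u\in\partial w_0}\mu(U+u)\equiv0 .
\end{equation}

Let $f$ be the set of symbols of $v$ that occur in $U$. We argue by induction on $i=|f|$. If $i=0$, the two sums in~\eqref{eq:linear} agree by symmetry, so $\mu(U+v)\equiv0$. If $i\ge1$, the induction hypothesis applies to the cells of $w_0$ and to the cells of $w_v$ that do not contain $f$. Thus
\[
p\,\mu(U+v)+x\Sigma\equiv0,\qquad\text{where}\quad \Sigma=\sum_{f\subseteq u\in\partial w_v}\mu(U+u).
\]
For each of the $L_i$ cells $u$ in this sum, $w_v$ is a valid choice of $w_u$. So $p\,\mu(U+u)+x\Sigma\equiv0$ for all of them, and adding up gives $(p+L_ix)\Sigma\equiv0$. Both $p$ and $p+L_ix=1+(L_i-1)x$ are units of $\mR$ (recall that $L_t=1$). Hence $\Sigma\equiv0$ and then $\mu(U+v)\equiv0$.
\end{clproof}

The claim rewrites any term with $W\neq\emptyset$ as an explicit combination of terms of strictly larger rank. Let $N=(L+2)K+u(K)$. After $N$ rounds of rewriting, $\mu(U)$ becomes a combination of pure powers $q^{-k}=q^{-k}\mu(\emptyset)$ and of terms $q^{-k}\mu(W)$ of rank at least $N$. Each of the latter has $k\ge K$ or $|W|\ge u(K)$, and so is $O(p^{-|W|}q^{-K})$ by Corollary~\ref{cor:decay}. On $[0,1)$, every element of $\mR$ is bounded by a constant times a power of $1/p$. This proves the expansion.

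The coefficients are unique, and hence independent of $K$, because every point of $[0,1)$ is a limit of admissible values of $S/q^t$. Finally, ranks never decrease, so a pure power $q^{-k}$ can only appear if $(L+2)k\ge|U|$.
\end{proof}

The main result of the paper now follows by summation.

\begin{theorem}\label{thm:main}
Fix $2\le d\le n$ and let $t=n-d+1$. There are $\eta>0$ and functions $g_0,g_1,\dots$ on $[0,1)$ with the following properties.
\begin{itemize}
\item[(i)] For every $K\ge1$ there is $c=c(n,d,K)$ such that, as $q\to+\infty$,
\[
\log\delta_q(n,S,d)=\sum_{j<K}g_j(x)\,q^{t-j}+O\Big(\frac{S}{(1-x)^c\,q^K}\Big),\qquad x=\frac{S}{q^t},
\]
uniformly for $2\le S\le(1-q^{-\eta})q^t$.
\item[(ii)] Uniformly in the same range,
\[
\delta_q(n,S,d)=\big(1+O(q^{-1/2})\big)\exp\Big(\sum_{j=0}^tg_j(x)\,q^{t-j}\Big).
\]
\item[(iii)] We have $g_0(x)=-L\,(x+(1-x)\log(1-x))$. For $j\ge1$, the function $g_j$ is the sum of an element of $\mR$ and a $\Q$-linear combination of $\log(1-x)$ and $\log(1+(L_i-1)x)$, $1\le i<t$. It can be computed from $n$, $d$ and $j$ in finitely many steps.
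\end{itemize}
\end{theorem}

\begin{proof}
If $\eta\le(2L)^{-1}(17L)^{-t}$, then every $0\le S\le(1-q^{-\eta})q^t$ is admissible for large $q$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:step}
\frac{\delta_q(n,S+1,d)}{\delta_q(n,S,d)}=\frac{m_S}{1-Sq^{-n}}=\frac{p^L\,\nu(\emptyset)}{1-xq^{1-d}} .
\end{equation}
Proposition~\ref{prop:moments} gives an expansion of $\nu(\emptyset)=\sum_{W\subseteq\partial w}\mu(W)$ with coefficients in $\mR$ and constant term $1$. By~\eqref{eq:rough} we have $\nu(\emptyset)=1+o(1)$ uniformly, so we may apply Taylor's theorem to its logarithm. The logarithm of~\eqref{eq:step} is thus
\[
\sum_{k<K}\ell_k(x)\,q^{-k}+O(p^{-c}q^{-K})
\]
for some $c$, where $\ell_0(x)=L\log(1-x)$ and $\ell_k\in\mR$ for $k\ge1$.

We sum this over the cardinalities $0,\dots,S-1$. Let $\beta_0=1$, $\beta_1=-1/2,\dots$ be the Bernoulli numbers. The Euler--Maclaurin formula reads
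\[
\sum_{T<S}\ell_k(T/q^t)=\sum_{i<K}\frac{\beta_i}{i!}\,q^{t-ti}\int_0^x\ell_k^{(i)}(z)\,\mathrm dz+O\Big(Sq^{-tK}\max_{[0,x]}|\ell_k^{(K)}|\Big).
\]
Each $\ell_k^{(i)}$ is bounded on $[0,x]$ by a constant times a power of $1/p$. After increasing $c$, we obtain (i) with
\begin{equation}\label{eq:gj}
g_j(x)=\sum_{k+ti=j}\frac{\beta_i}{i!}\int_0^x\ell_k^{(i)}(z)\,\mathrm dz .
\end{equation}
Part (iii) follows from~\eqref{eq:gj} by partial fractions. For (ii), take $K=t+1$ and decrease $\eta$ so that $\eta c\le1/2$.
\end{proof}

\begin{remark}
For $S=0$ the ratio~\eqref{eq:step} equals $1$, so $\ell_k(0)=0$ for all $k$. Hence, as $x\to0$, we have $g_j(x)=O(x^2)$ for $j<t$ and $g_t(x)=O(x)$. If $S_q/q^{t/2}\to\gamma<+\infty$, Theorem~\ref{thm:main} gives
\[
\lim_{q\to+\infty}\delta_q(n,S_q,d)=\exp\Big(-\binom{n}{d-1}\frac{\gamma^2}{2}\Big).
\]
Since the density is non-increasing in $S$, this contains~\eqref{eq:GR}.
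\end{remark}

We end the section by computing the second coefficient. For $d=n$ one has $N_S=(q!/(q-S)!)^n/S!$, and Stirling's formula gives $g_1(x)=-\frac n2\log(1-x)+\frac12\mathbf 1_{n=2}\,x^2$. The other cases are as follows.

\begin{theorem}\label{thm:g1}
For $2\le d<n$ we have
\[
g_1(x)=-\frac12\binom nd\log\Big((1-x)^{d-1}\big(1+(d-1)x\big)\Big)-\frac{x^2}{2}\left(\binom t2\binom n{t+1}-\mathbf 1_{d=2}\right).
\]
\end{theorem}

\begin{proof}
Here $t\ge2$. Let $U\ne\emptyset$ and $v\notin U$. We compare the coefficients of $1/q$ in Lemma~\ref{lem:exchange}. The constant term of $\nu(U,w)$ is $(-1)^{|U|}$ if $U\subseteq\partial w$, and $0$ otherwise. Among all words, this inclusion has probability $O(q^{-2})$, and the same holds for $U+v$. Among the words containing $v$ it has probability $\chi/q+O(q^{-2})$, where $\chi=1$ if the symbols of $U+v$ form a face of size $t+1$, and $\chi=0$ otherwise. With $w_0$ and $w_v$ as in Claim~\ref{cl:reduce}, we get
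\begin{equation}\label{eq:first}
\sum_{W\subseteq\partial w_0}\big(x\,\mu_1(U\cup W)-p\,\mu_1((U+v)\cup W)\big)
=x\sum_{W\subseteq\partial w_v}\mu_1(U\cup W)+(-1)^{|U|}x\chi .
\end{equation}

We first show that $\mu_1$ vanishes on sets with at least $t+2$ symbols. We use downward induction on the number of cells, which can start because $\mu_1$ vanishes on sets of more than $L+2$ cells. Suppose that $U+v$ has at least $t+2$ symbols. Then $\chi=0$, the terms $x\mu_1(U)$ cancel, and every other set in~\eqref{eq:first} has at least as many symbols as $U+v$. By the induction hypothesis, \eqref{eq:first} reduces to~\eqref{eq:linear}, with $\mu_1$ in place of $\mu$ and equality in place of $\equiv$. The induction on $|f|$ in Claim~\ref{cl:reduce} then gives $\mu_1(U+v)=0$.

Now let $U+v$ have exactly $t+1$ symbols. As $2t\ge t+2$, equation~\eqref{eq:first} becomes
\begin{equation}\label{eq:second}
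p\,\mu_1(U+v)+x\sum_{\emptyset\ne W\subseteq\partial w_v}\mu_1(U\cup W)=(-1)^{|U|+1}x\chi .
\end{equation}
There are two kinds of sets with $t+1$ symbols. The first consists of $k\ge2$ cells inside a face of size $t+1$, and we call its $\mu_1$-value $a_k$. The second consists of two cells with the same coordinates that differ in one symbol, and we call its $\mu_1$-value $b$.

For $k\ge3$, only $W=\{v\}$ contributes to~\eqref{eq:second}, so $a_k=(-1)^kx$. For $U=\{u\}$, the only sets $W$ that contribute are the singletons formed by the $d$ cells of $w_v$ containing $u\cap v$. One of them gives $b$ and the others give $a_2$. Hence
\[
p\,a_2+x\big((d-1)a_2+b\big)=x,\qquad p\,b+x\big((d-1)a_2+b\big)=0,
\]
and so
\[
a_2=\frac1d\Big(\frac1{1-x}-\frac1{1+(d-1)x}\Big).
\]
We have $\sum_{k\ge3}(-1)^k\binom{t+1}k=-\binom t2$ and $\binom n{t+1}\binom{t+1}2=\binom nd\binom d2$. By~\eqref{eq:step},
\[
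\ell_1(x)=\sum_{W\subseteq\partial w}\mu_1(W)+\mathbf 1_{d=2}\,x
=\binom nd\binom d2a_2-\binom t2\binom n{t+1}x+\mathbf 1_{d=2}\,x .
\]
Since $t\ge2$, formula~\eqref{eq:gj} gives $g_1(x)=\int_0^x\ell_1(z)\,\mathrm dz$, which is the stated expression.
\end{proof}

\section{Partial Latin Hypercubes}

The case $d=2$ has a classical meaning. A \emph{partial Latin hypercube} of dimension $t$ and order $q$ is an array indexed by $[q]^t$ in which some positions are filled with elements of $[q]$, and no element is repeated along an axis-parallel line. Listing the filled positions together with their entries identifies these arrays with the packings for $n=t+1$ and $d=2$. Theorems~\ref{thm:main} and~\ref{thm:g1} therefore give the following count.

\begin{corollary}
For every $t\ge2$ there is $\eta>0$ such that, uniformly for $2\le S=xq^t\le(1-q^{-\eta})q^t$, the number of partial Latin hypercubes of dimension $t$ and order $q$ with $S$ filled positions is asymptotic to
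\begin{multline*}
\binom{q^{t+1}}{S}\exp\Bigg(-(t+1)\big(x+(1-x)\log(1-x)\big)q^t\\
-\frac{t+1}{4}\big(t\log(1-x^2)+(t-2)x^2\big)q^{t-1}+\sum_{j=2}^tg_j(x)\,q^{t-j}\Bigg).
\end{multline*}
Each $g_j$ is computable, and is a rational function plus a $\Q$-linear combination of $\log(1-x)$ and $\log(1+ix)$ for $1\le i<t$.
\end{corollary}

\section{Discussion and Future Work}

For every fixed length and minimum distance, we replaced the zero-one law~\eqref{eq:GR} by an asymptotic formula that holds up to a fraction $1-q^{-\eta}$ of the Singleton bound. The exponent $\eta$ produced by the proof is very small, and we have not tried to optimize it. The cardinalities above $(1-q^{-\eta})q^t$, and in particular MDS codes, are not covered. There the hypothesis of Notation~\ref{not:tools} eventually fails, and our error terms grow as $x\to1$.

A second open direction is the injection metric, for which~\cite{GR} also locates the threshold. Subspace codes are again matchings in a hypergraph, but the size of the edges grows with $q$. Both the estimates of Section~\ref{sec:tools} and the rank used in Proposition~\ref{prop:moments} require this size to be bounded, so a new idea seems to be needed.

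\end{document}
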